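# The Memory Cost of Click Fraud Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a pay-per-click auction, the price of a click is inversely proportional to an estimate of the click-through rate. For certain estimates, fraudulent clicks cannot raise the average payment per impression. We ask how much memory this guarantee costs. We consider one ad slot with fixed competition, and deterministic time-invariant algorithms that keep an $S$-state register and a count of the impressions since the last click. Suppose the mean wait for a click lies in $[M,2M]$, and the price must have long-run relative root-mean-square error at most $\sigma$ on honest traffic. With no further requirement, $O(\sigma^{-2})$ states suffice. We show that the least number of states of a fraud-resistant algorithm is $\Theta(\min\{\sqrt M\,\sigma^{-5/2},\ \sigma^{-3}\})$. We also determine, within logarithmic factors, how many states are needed when a given percentage of overcharging is tolerated. With coin tosses that the adversary cannot foresee, $O(\sigma^{-2})$ states suffice again.

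## 1 Introduction

Much of the advertising on the web is sold by the click, so anyone who can generate clicks can try to run up an advertiser's bill. One defense is built into the price. The service provider learns the *click-through rate* (CTR) of the ad and divides the price of a click by its estimate. A fraudulent click therefore makes later clicks cheaper.

Immorlica, Jain, Mahdian and Talwar [3] showed that the success of this defense depends on the learning algorithm. Their *click-based* algorithms are fraud-resistant, while an average over a fixed window of impressions is not. They noted that an exponentially weighted click-based algorithm stores only two numbers: a value updated at each click, and the number of impressions since that click. They also asked how much space is needed to compute a given estimate.

The first of those two numbers is a real number, and rounding it can destroy the cancellation on which fraud resistance depends. This suggests a different question. If we may choose any estimate of a given accuracy, *does fraud resistance itself cost memory?*

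Without fraud, the memory needed to learn a probability is well understood. Samaniego [7] gave a randomized $S$-state automaton with mean squared error $O(1/S)$. Leighton and Rivest [5] proved this optimal and conjectured that deterministic automata are worse. Berg, Ordentlich and Shayevitz [1] disproved the conjecture: error $\sigma$ takes $\Theta(\sigma^{-2})$ states, with or without randomness. These results concern independent trials and give no guarantee on manipulated inputs.

Another line of work studies finite-state prediction of arbitrary sequences. For deterministic predictors of binary sequences under square loss, Meron and Feder [6] proved that the optimal regret is $\Omega(S^{-4/5})$ and $O(S^{-2/3})$. Dar and Feder [2] proved that it is $\Theta(S^{-2/3})$ for real-valued sequences. Both exponents reappear below, and we borrow from this work the idea of examining the cycles of an automaton and their rational frequencies. Its lower bounds do not apply to our question, however. Small regret forces the estimates along a cycle to be close to the cycle's frequency. Fraud resistance constrains only the sum of the prices along the cycle, and a one-state algorithm already achieves it.

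In this paper, we show that fraud resistance does cost memory, and we determine how much. We work with one slot and fixed competition. Our algorithms are deterministic and time-invariant, and keep the two numbers of [3]: a register with $S$ states and a counter. Let the reciprocal of the CTR lie in $[M,2M]$, and require the price to have long-run relative root-mean-square error at most $\sigma$ on honest traffic. Then the least number of states of a fraud-resistant algorithm is

$$\Theta\big(\min\{\sqrt M\,\sigma^{-5/2},\ \sigma^{-3}\}\big),$$

with absolute constants. For fixed $M$ and $\sigma\to0$, the register needs 25% more bits than it does without fraud resistance.

The exponent has a simple explanation. The register must hold a price, which takes $1/\sigma$ values. It must also hold the advertiser's unpaid balance, which moves over a range of $M/\sigma$ while the price stays fixed. An impression adds one to the balance and a click subtracts the price. If the price is a fraction with denominator $b$, the balance stays on a grid of spacing $1/b$. For $\sigma M\le1$, a typical price is within $\sigma M$ of a fraction with denominator about $(\sigma M)^{-1/2}$. The product of these three factors is $\sqrt M\sigma^{-5/2}$. Our lower bound shows that no algorithm of this kind does better, however it encodes its state.

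We then separate accuracy from protection. If the bill may exceed the pay-per-impression bill by a factor $1+\ell$, where $0\le\ell\le1$, the least number of states is

$$\sigma^{-2}+\sigma^{-1}\min\{\sqrt M\,(\sigma+\ell)^{-3/2},\ (\sigma+\ell)^{-2}\}$$

up to a factor $O(\log(M/\sigma))$ in either direction. In particular, for fixed $M$ and small $\sigma$, every algorithm with error $\sigma$ and $O(\sigma^{-2})$ states can be made to overcharge by a fraction $\Omega(\sigma^{2/3})$. This is much larger than its statistical error, and the exponent $2/3$ is optimal.

Sections 2 and 3 describe the auction and the algorithms. Section 4 constructs a fraud-resistant algorithm, and Section 5 constructs one that trades protection for memory. Section 6 proves the lower bounds. Section 7 treats randomized algorithms and automata without a counter.

## 2 Setting

We use the setting of [3]. There is one slot, and the same advertiser wins it throughout. The runner-up's bid per impression is a constant, which we take as the unit of money. If the estimated CTR of an impression is $\hat\lambda$ and the impression is clicked, the advertiser pays $1/\hat\lambda$. We call this number the *quote*. Under pay-per-impression pricing, $n$ impressions would cost $n$.

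In *honest traffic*, each impression is clicked independently with probability $\lambda=1/\mu$. The *gap* of a click is the number of impressions since the previous click, counting the clicked impression itself. Honest gaps are independent copies of a variable $G$ with

$$\Pr[G=g]=\lambda(1-\lambda)^{g-1},\qquad \mathrm E[G]=\mu,\qquad \mathrm{Var}[G]\le\mu^2 .$$

The ideal quote is $\mu$. Unless stated otherwise, $\mu\in[M,2M]$ for a known integer $M\ge2$, and $0<\sigma\le1/2$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|Y\|=\mathrm E[Y^2]^{1/2}$.

## 3 Finite-State Learning Algorithms

**Definition 1.** *An $S$-state algorithm consists of $S$ states, an initial state, an update function $f(s,g)$, and a quote function $Q(s,g)\ge1$. If the last click left the algorithm in state $s$, the $g$'th impression after that click has quote $Q(s,g)$. If this impression is clicked, the state becomes $f(s,g)$.*

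The functions $f$ and $Q$ are arbitrary. Thus the definition covers every deterministic rule that reads no clock and whose memory takes at most $S$ values at the start and just after clicks. We assume that every state is reachable.

On honest traffic the states form a finite Markov chain. Its time-averaged distribution converges to a stationary distribution $\pi_\mu$. We write $Q$ for $Q(s,G)$, where $s\sim\pi_\mu$ is independent of $G$.

**Definition 2.** *An algorithm is $\sigma$-accurate if $\|Q-\mu\|\le\sigma\mu$ for every $\mu\in[M,2M]$.*

This measures the error at a typical click. Since $\Pr[G\ge g]=\mu\Pr[G=g]$, the error at a typical impression is the same.

Our bounds are expressed through the decreasing function

$$F(x)=\min\{\sqrt M\,x^{-3/2},\ x^{-2}\},$$

which satisfies $F(x)\le(y/x)^2F(y)$ for $x\le y$.

## 4 Fraud Resistance

We use the definition of [3], with the initial state taking the place of the infinite past.

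**Definition 3.** *Let $0<\epsilon\le1$. An algorithm is $\epsilon$-fraud resistant if, for every $\mu\in[M,2M]$, an adversary who inserts at most $\epsilon n$ impressions into honest traffic, clicked or not as he chooses, increases the expected payment for the first $n$ impressions by at most $o(n)$.*

The adversary may know the entire honest sequence in advance.

**Theorem 1.** *There is a $\sigma$-accurate algorithm with $O(F(\sigma)/\sigma)$ states that is $\epsilon$-fraud resistant for every $\epsilon\le1$. On every sequence, it charges at most $n$ for the first $n$ impressions.*

We first build a table of prices. Fix an integer $K\ge1$ and put $\delta=M/K$. For $0\le i\le3K$, let $r_i$ be a fraction of least denominator in $[1+i\delta,\ 1+(i+3)\delta]$, choosing $r_0=1$. Call its denominator $b_i$. Put $h_i=1/b_i$ if $\delta\le1$, and $h_i=\delta$ otherwise.

The grid $h_i\mathbb Z$ contains every multiple of $M$. Moreover, if $x$ is on this grid and $g$ is an integer, then rounding $x\pm(g-r_i)$ up or down to the grid changes it by less than $\delta$. When $\delta\le1$, it does not change at all.

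The next lemma is a form of the estimate of Kruyswijk and Meijer [4] for average least denominators. We include a proof.

**Lemma 1.** $\sum_{i=0}^{3K}1/h_i\le C\,F(1/K)/M$.

*Proof.* If $\delta>1$, the sum is at most $4K^2/M$, and $F(1/K)=K^2$.

Suppose $\delta\le1$. Let $b(x)$ be the least denominator of a fraction within $\delta$ of $x$. This function has period one. By Dirichlet's theorem, for each integer $N\ge1$ there is a fraction $a/b$ with $b\le N$ and $|x-a/b|\le1/(bN)$. If $b(x)>N$, this fraction must have $b<1/(N\delta)$. Each such $b$ accounts for measure at most $2/N$ in one period. Hence

$$\int_0^1b(x)\,dx\le1+\sum_{N\ge1}\min\Big\{1,\frac2{N^2\delta}\Big\}\le C\delta^{-1/2}.$$

We have $b_i\le b(x)$ for all $x\in[1+(i+1)\delta,\ 1+(i+2)\delta]$. These intervals tile an interval of length at most $4M$. Therefore $\sum_ib_i\le CM\delta^{-3/2}=CF(1/K)/M$. ∎

*Proof of Theorem 1.* The algorithm stores the unpaid balance, which is implicit in the charging argument of [3]. It changes its base price, and with it the grid for the balance, only after the balance has moved a long way.

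Put $R=MK$ and $L=3K$. A state consists of a *level* $i\in\{0,\dots,L\}$ and a *balance* $X\in h_i\mathbb Z$ in the interval

$$\mathcal I_i=[(i-1)R,\ \min\{i+1,L\}R].$$

Both are initially zero. On a gap $g$, the algorithm does the following.

1. Round $X+g-r_i$ down to a point $U$ of $h_i\mathbb Z$.
2. Let the new balance $X'$ be the point of $\mathcal I_i$ nearest to $U$.
3. Quote $Q=g+X-X'$.
4. If $X'=(i\pm1)R$, move to level $i\pm1$.

The new state is valid because multiples of $R$ lie on every grid. The quote is at least one: if $X'\le U$ then $Q\ge r_i$, and otherwise $X'\le X$ and $Q\ge g$. By Lemma 1, there are at most $\sum_i(2R/h_i+1)\le CKF(1/K)$ states.

Since $r_0=1$, the balance cannot decrease at level zero. It therefore stays in $[0,LR]$. The quotes telescope, so the payment for the first $n$ impressions is

$$n-(\text{current balance})-(\text{impressions since the last click}).$$

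This is always at most $n$. On honest traffic, its expectation is at least $n-LR-\mu$. Hence the algorithm is fraud-resistant.

It remains to bound the error. Let $(I,X)$ have the stationary distribution, and put $d=\|r_I-\mu\|$. Write

$$Q=r_I+V+J,$$

where $V\in[0,\delta)$ is the rounding in step 1 and $J=U-X'$. Since $r_i\le7M$,

$$\|X'-X\|\le\|U-X\|\le\|G\|+8M\le11M. \tag{1}$$

We first bound $J$. Let $J_2$ equal $J$ when $I=L$ and $U>LR$, and zero otherwise. Put $J_1=J-J_2$. Then $J_1$ vanishes unless the level changes. When the level falls, $|J|\le r_I+\delta\le8M$. Given the state, the event that $U$ reaches the upper end of $\mathcal I_I$ has the form $G\ge g_0$, and on this event $0\le J\le G-g_0+1$. Conditioned on the event, $G-g_0+1$ is distributed as $G$. Writing $\omega$ for the probability of a level change, we obtain

$$\|J_1\|^2\le64M^2\omega,\qquad \|J_2\|^2\le8M^2\Pr[I=L]\le8d^2. \tag{2}$$

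The last inequality uses $r_L-\mu\ge M$.

Next we bound $\omega$. Put $Y=X-IR$, so that $|Y|\le R$. A level change resets $Y$ from $\pm R$ to zero. Since $IR\in\mathcal I_I$, the next value $Y'$ satisfies

$$Y'^2+R^2\,\mathbf 1[\text{level changes}]=(X'-IR)^2\le(Y+G-r_I-V)^2 .$$

Take expectations, using stationarity, the independence of $G$ from the state, and (1). This gives $R^2\omega\le2R(d+\delta)+121M^2$. As $M^2/R=\delta$, it follows from (2) that

$$\|J_1\|^2\le C(\delta d+\delta^2). \tag{3}$$

Finally we bound $d$. Put $W=1+X/K^2-\mu$. Since $R/K^2=\delta$, we have $|W-(r_I-\mu)|\le4\delta$. In one step, $W$ changes by $(G-r_I-V-J)/K^2$. Stationarity of $W^2$ and (1) give

$$2\,\mathrm E[W(r_I-\mu+V+J)]=\|X'-X\|^2/K^2\le121\delta^2 .$$

At level $L$ we have $W>0$, so $WJ_2\ge0$. Therefore

$$\|W\|^2\le\|W\|\,(5\delta+\|J_1\|)+61\delta^2 .$$

Together with (3), this yields $d\le C\delta+C\sqrt{\delta d}$, and hence $d\le C\delta$. Now (2) and (3) give $\|Q-\mu\|\le CM/K$. Taking $K=\lceil C/\sigma\rceil$ completes the proof. ∎

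## 5 Algorithms with Bounded Markup

A provider might accept a small amount of overcharging in exchange for less memory.

**Definition 4.** *An algorithm has markup at most $\ell$ if there is a constant $A$ such that, on every sequence and for every $n$, it charges at most $(1+\ell)n+A$ for the first $n$ impressions.*

**Theorem 2.** *For every $\ell\in[0,1]$, there is a $\sigma$-accurate algorithm with markup at most $\ell$ whose number of states is*

$$O\big(\sigma^{-2}+\sigma^{-1}F(\sigma+\ell)\log(1/\sigma)\big).$$

The algorithm combines an estimator with a monitor that limits overcharging. Like the estimator of [1], ours moves between price levels when it sees rare runs. Running an estimator and a monitor side by side would normally multiply their numbers of states at each level. We avoid this by learning only from very long gaps. Such a gap pays for any earlier overcharge, so the monitor has nothing to remember while a run is in progress.

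*Proof.* Let $K=\lceil C_0/\sigma\rceil$ and $H=\lceil16/\ell\rceil$. Here $C_0$, and $C_1$ below, are sufficiently large absolute constants. If $\ell=0$ or $(K/H)^2<C_1\ln K$, then $F(\sigma)\le CF(\sigma+\ell)\log(1/\sigma)$, and Theorem 1 suffices. So assume

$$(K/H)^2\ge C_1\ln K. \tag{4}$$

Put $R=M\lceil8H\ln K\rceil$ and $\Lambda=R+2M$.

*The estimator.* For $\mu\in[M,2M]$, define

$$z=(1-1/\mu)^M,\qquad \phi(\mu)=\frac{\ln(1-z)}{\ln z}.$$

Here $z\in[1/4,e^{-1/2}]$ and $dz/d\mu=\Theta(1/M)$. Hence $\phi>0$ and $\phi'=\Theta(1/M)$. The levels are the $\Theta(K)$ integers $i$ in $[K\phi(M),K\phi(2M)]$. Level $i$ has price $\theta_i=\phi^{-1}(i/K)$.

The estimator stores its level and a run length $u\in\{0,\dots,K-1\}$. It starts at any level, with $u=0$.

- A gap in $(\Lambda,\Lambda+M]$ increases $u$ by one. If $u$ reaches $K$, it is reset to zero and the level falls by one.
- Any other gap resets $u$ to zero. If $u$ was already zero and the gap exceeds $K\Lambda+iM$, the level rises by one.

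A move beyond the lowest or highest level is omitted.

Put $q=1-1/\mu$ and $i^*=K\phi(\mu)$, so that $(1-z)^K=z^{i^*}$. The stationary probability of $(i,u)$ has the form $\nu_i\,(q^\Lambda(1-z))^u$. Equating the flows between adjacent levels gives

$$\nu_i\,q^{K\Lambda}z^i=\nu_{i+1}\,q^{K\Lambda}z^{i^*}.$$

Thus the stationary level $I$ has $\Pr[I=i]$ proportional to $z^{(i-i^*-1/2)^2/2}$. Some level is within one of $i^*$, so $\Pr[I=i]\le Ce^{-c(i-i^*)^2}$. Since $|\theta_i-\mu|\le CM|i-i^*|/K$, we conclude, using (4), that

$$\|\theta_I-\mu\|\le CM/K,\qquad \Pr[\theta_I>\mu+M/H]\le Ce^{-c(K/H)^2}\le C/K^2. \tag{5}$$

*The monitor.* Take the table of Section 4 with $H$ in place of $K$, so that $\delta=M/H$. For level $i$, let $k=k(i)$ be the largest index with $1+k\delta\le\theta_i-6\delta$. It exists because $H\ge16$ and $M\ge2$. Then

$$\theta_i-7\delta<r_k\le\theta_i-3\delta,\qquad \theta_i\le\frac{r_k}{1-7/H}\le(1+\ell)r_k .$$

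The monitor stores a number $D\in h_k\mathbb Z\cap[0,R]$, initially zero. On a gap $g$, it rounds $D+r_k-g$ up to a point $U$ of $h_k\mathbb Z$.

- If $U\le R$, the quote is $\theta_i$ and $D'=\max\{U,0\}$.
- If $U>R$, there is an *overflow*. The quote is $1$ and $D'=D$.

The estimator is then updated. Every gap above $\Lambda$ gives $D'=0$. In particular, $D'=0$ whenever the level changes, so $D'$ lies on the new grid.

In both cases $Q\le(1+\ell)(g+D'-D)$. The first $n$ impressions therefore cost at most $(1+\ell)(n+R)$, and the markup is at most $\ell$.

*The number of states.* If $u>0$ then $D=0$. So level $i$ has at most $K+R/h_{k(i)}$ states. The prices $\theta_i$ are $\Theta(M/K)$ apart and $K\ge H$, so each index $k$ serves $O(K/H)$ levels. By Lemma 1, the total is

$$O\Big(K^2+\frac KH\cdot R\cdot\frac{F(1/H)}M\Big)=O\big(K^2+KF(1/H)\log K\big).$$

By (4), $1/H\ge c(\sigma+\ell)$, so this is the stated bound.

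*The error.* Consider the stationary chain indexed by all integers. Suppose step $0$ overflows at a level with $\theta_I\le\mu+\delta$. Let $-m\le0$ be the last step that began with $D=0$. It exists almost surely. The level is constant from step $-m$ to step $0$, and each of these steps has $U\le D+\mu-\delta-G$. Each of them before step $0$ also has $0<D'\le U$. Hence

$$\sum_{j=-m}^0(\mu-\delta-G_j)>R. \tag{6}$$

For $\gamma=1/(4MH)$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

$$\mathrm E\big[e^{\gamma(\mu-\delta-G)}\big]\le e^{-\gamma\delta+4\gamma^2M^2}=1 .$$

By the maximal inequality for nonnegative supermartingales, (6) holds for some $m$ with probability at most $e^{-\gamma R}\le K^{-2}$. With (5), the probability of an overflow is at most $C/K^2$. The error at an overflow is at most $2M$, so $\|Q-\mu\|\le CM/K$. This constant does not depend on $C_0$, so the algorithm is $\sigma$-accurate when $C_0$ is large. ∎

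## 6 Algorithms with Fewer States

We now show that Theorem 1 is optimal, and that Theorem 2 is optimal within logarithmic factors. The proofs need only the following consequence of $\sigma$-accuracy:

$$\mathrm E|Q-\mu|\le\sigma\mu\quad\text{for every }\mu\in[M,2M]. \tag{7}$$

**Theorem 3.** *Let an $S$-state algorithm satisfy (7).*

*(a) If it is $\epsilon$-fraud resistant for some $\epsilon>0$, then $S\ge cF(\sigma)/\sigma$.*

*(b) If it has markup at most $\ell\in[0,1]$, then $S\ge cF(\sigma+\ell)/\sigma$.*

Put $\eta=\sigma$ in case (a) and $\eta=\sigma+\ell$ in case (b). We show that the state determines a balance, that this balance takes many values for a typical $\mu$, and that well-separated values of $\mu$ use different states.

**Lemma 2.** *For every $\mu\in[M,2M]$, there are a closed communicating class of states and a real function $B$ on it with the following property. When $s$ has the stationary distribution of the class, $\mathrm E|Q(s,G)-\mu|\le\sigma\mu$ and*

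$$B(f(s,G))=B(s)+G-\mu-\Delta,\qquad \mathrm E|\Delta|\le8\eta M .$$

*Proof.* The distribution $\pi_\mu$ is a mixture of the stationary distributions of the closed classes. By (7), one class has $\mathrm E|Q-\mu|\le\sigma\mu$. We work in this class, and claim that every closed walk in it satisfies

$$\sum Q\le(1+\eta)\sum g. \tag{8}$$

In case (b), a walk violating (8) could be reached and then repeated forever, contradicting the bound on the markup.

In case (a), put $\rho=\mathrm E[Q]/\mu\le1+\sigma$. Suppose a closed walk from a state $s_0$ has total gap $N$ and total quote $\rho N+\kappa$, with $\kappa>0$. Fix a finite sequence of gaps that leads from the initial state to $s_0$. If honest traffic begins with this sequence, the adversary follows it with $m=\lfloor\epsilon n/(2N)\rfloor$ copies of the walk. Otherwise he does nothing. By the renewal-reward theorem, $n'$ honest impressions starting from $s_0$ have expected cost $\rho n'+o(n')$. So, conditioned on an event of fixed positive probability, the attack raises the expected payment by $m\kappa+o(n)$. This contradicts fraud resistance, and (8) follows.

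Now fix a state of the class. Let $B(s)$ be the infimum of $\sum((1+\eta)g-Q)$ over walks from that state to $s$. It is finite by (8), since every such walk can be closed by one fixed return walk. By construction,

$$Z=B(s)+(1+\eta)G-Q-B(f(s,G))\ge0 .$$

Stationarity gives $\mathrm E[Z]=(1+\eta)\mu-\mathrm E[Q]\le2\eta\mu$. Since $\Delta=Z-\eta G+(Q-\mu)$, we have $\mathrm E|\Delta|\le4\eta\mu\le8\eta M$. ∎

**Lemma 3.** *For all $\mu$ in a subset of $[M,2M]$ of measure at least $M/2$, the function $B$ of Lemma 2 has the following property. Every finite set $\mathcal A$ with $\Pr[B(s)\in\mathcal A]\ge1/2$ has at least $cF(\eta)$ elements.*

*Proof.* Start the chain from the stationary distribution of the class. Let $B_t$ be the value of $B$ after $t$ clicks, and put $N_t=G_1+\dots+G_t$. Then

$$B_t=B_0+N_t-t\mu-(\Delta_1+\dots+\Delta_t).$$

We first show that $B_0$ is spread over a long range. We have

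$$\mathrm E|G-\mu|\ge2\,\mathrm E[(G-\lceil\mu\rceil)_+]=2\mu(1-1/\mu)^{\lceil\mu\rceil}\ge M/4 .$$

The quantity $\mathrm E|y+G-\mu|-|y|$ is therefore at least $M/8$ when $|y|\le M/16$. By Jensen's inequality it is nonnegative for all $y$. For any real $x$, stationarity gives

$$\mathrm E|B_0-x+G_1-\mu|-\mathrm E|B_0-x|\le\mathrm E|\Delta_1|\le8\eta M .$$

Hence $\Pr[|B_0-x|\le M/16]\le64\eta$. Covering a longer interval by such intervals gives

$$\Pr[|B_0-x|\le v]\le C\eta v/M\qquad(v\ge M). \tag{9}$$

We also need to bound the point probabilities of $N_t$. For $|y|\le\pi$, the characteristic function $\chi$ of $G$ satisfies

$$|\chi(y)|^{-2}=1+2\mu(\mu-1)(1-\cos y)\ge1+2\mu^2y^2/\pi^2 .$$

For $t\ge2$, Fourier inversion and Bernoulli's inequality give

$$\max_k\Pr[N_t=k]\le\frac1{2\pi}\int_{-\infty}^{\infty}\frac{dy}{1+t\mu^2y^2/\pi^2}\le\frac2{M\sqrt t}. \tag{10}$$

Now put

$$T=\max\{1,\lfloor(2^{11}\eta M)^{-1/2}\rfloor\},\qquad w=256\,T\eta M ,$$

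and note that $w\le512M$. Call the first $2T$ steps *good* if

$$\sum_{j\le2T}|\Delta_j|\le w\quad\text{and}\quad\max_{t\le2T}|N_t-t\mu|\le12M\sqrt T .$$

By the inequalities of Markov and Kolmogorov, they are good with probability at least $7/8$.

Let $\Gamma$ be the maximum, over real $y$, of the number of integer pairs $(t,k)$ with $T<t\le2T$ and $|k-t\mu-y|\le w$. If the steps are good and $B_t=a$ for some $t\le2T$, then

$$|N_t-t\mu-(a-B_0)|\le w\quad\text{and}\quad|B_0-a|\le CM\sqrt T .$$

The gaps are independent of $B_0$. Conditioning on $B_0$ and using (9) and (10), we get

$$\sum_{t=T+1}^{2T}\Pr[B_t=a,\ \text{good}]\le C\eta\sqrt T\cdot\Gamma\cdot\frac2{M\sqrt T}\le\frac{C\eta\Gamma}M .$$

Summed over $a\in\mathcal A$, the left side is at least $T(1/2-1/8)$. Therefore

$$|\mathcal A|\ge\frac{cMT}{\eta\Gamma}. \tag{11}$$

If $\eta M\ge2^{-11}$, then $T=1$ and $\Gamma\le2w+1\le C\eta M$. So (11) gives $|\mathcal A|\ge c\eta^{-2}\ge cF(\eta)$ for every $\mu$.

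If $\eta M<2^{-11}$, discard those $\mu$ for which one of $\mu,2\mu,\dots,T\mu$ is within $2w$ of an integer. The discarded fraction of $[M,2M]$ is at most $4wT=1024\,T^2\eta M\le1/2$. For the remaining $\mu$ we have $\Gamma=1$. Indeed, two pairs counted for the same $y$ cannot have different values of $t$, and then they have the same $k$ because $2w<1$. So (11) gives $|\mathcal A|\ge c\sqrt M\,\eta^{-3/2}\ge cF(\eta)$. ∎

*Proof of Theorem 3.* Give each state the label

$$\bar Q(s)=\frac1M\sum_{g=1}^MQ(s,g),$$

which does not depend on $\mu$. Since $\Pr[G=g]\ge1/(8M)$ for $g\le M$,

$$\mathrm E|\bar Q(s)-\mu|\le8\,\mathrm E|Q-\mu|\le16\sigma M. \tag{12}$$

This holds both under $\pi_\mu$ and in the class of Lemma 2. Let $\mathcal S_\mu$ be the set of states whose label is within $32\sigma M$ of $\mu$. In the class of Lemma 2, it has probability at least $1/2$. Applying Lemma 3 to the values of $B$ on this set, we get $|\mathcal S_\mu|\ge cF(\eta)$ for a set of $\mu$ of measure at least $M/2$. On the other hand, each state belongs to $\mathcal S_\mu$ only for $\mu$ in an interval of length $64\sigma M$. Thus

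$$\frac M2\cdot cF(\eta)\le\int_M^{2M}|\mathcal S_\mu|\,d\mu\le64\,\sigma MS .\qquad∎$$

It remains to account for the term $\sigma^{-2}$ in Theorem 2. The lower bound of [5] does not cover algorithms with an unbounded counter, but its method does, with the loss of a logarithm.

**Proposition 1.** *Every $S$-state algorithm satisfying (7) has $S\ge c\sigma^{-2}/\log(M/\sigma)$.*

*Proof.* We may assume $\sigma\le1/200$. We use the Markov chain tree theorem [5], which states the following. Consider the spanning forests of the transition graph, directed toward their roots, that have the largest possible number of edges. Weight each by the product of its transition probabilities. Then $\pi_\mu(s)$ is the fraction of the total weight carried by forests in which the initial state has root $s$.

Label each edge of such a forest by a gap that causes the transition. A labelled forest whose labels sum to $N$ has weight proportional to $e^{\tau N}$, where $\tau=\tau(\mu)=\ln(1-1/\mu)$. So $\pi_\mu$ is the image, under a fixed map, of an exponential family with log-normalizer

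$$\psi(\tau)=\ln\sum e^{\tau(N-N_{\min})}.$$

The sum is over labelled forests, and $N_{\min}$ is the least value of $N$. The function $\psi$ is nonnegative, nondecreasing and convex. There are at most $S^S$ forests, and the labellings of each contribute at most $\mu^S$. Hence $\psi(\tau(\mu))\le S\ln(S\mu)$ for all $\mu>1$. Since $\tau(4M)-\tau(2M)\ge1/(4M)$, convexity gives

$$\psi'(\tau(2M))\le4MS\ln(4MS).$$

Take $\mu_1$ and $\mu_2=\mu_1+200\sigma M$ in $[M,2M]$, with parameters $\tau_1,\tau_2$. By (12) and Markov's inequality, $\pi_{\mu_1}$ and $\pi_{\mu_2}$ have total variation distance at least $1/2$. So do the two distributions on labelled forests. By Pinsker's inequality, their two Kullback–Leibler divergences sum to at least one. That is,

$$(\tau_2-\tau_1)\big(\psi'(\tau_2)-\psi'(\tau_1)\big)\ge1 .$$

Here $\tau_2-\tau_1\le400\sigma/M$. Summing over $\lfloor1/(200\sigma)\rfloor$ consecutive pairs gives $\psi'(\tau(2M))\ge cM\sigma^{-2}$. Thus $S\ln(4MS)\ge c\sigma^{-2}$, which implies the claim. ∎

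## 7 Discussion

Theorems 1 and 3 determine the memory cost of deterministic fraud resistance up to a constant factor. We close with two variations on the model and some open questions.

**Randomized Algorithms.** Randomness saves only a constant factor in ordinary finite-memory estimation [1]. Under fraud resistance it saves a polynomial factor. It suffices to take an exponentially weighted rule like that of [3] and round its register without bias.

**Proposition 2.** *If updates may use coin tosses that the adversary cannot foresee, there is a $\sigma$-accurate algorithm with $O(\sigma^{-2})$ states that is $\epsilon$-fraud resistant for every $\epsilon\le1$.*

*Proof.* Put $\alpha=K^{-2}$. The state $X$ is a multiple of $M$ in $[0,4MK^2]$, initially zero. On a gap $g$, let

$$U=\min\{(1-\alpha)(X+g-1),\ 4MK^2\}.$$

Quote $X+g-U\ge1$, and round $U$ at random to an adjacent multiple $X'$ of $M$ with mean $U$. The quote equals $g+X-X'$ plus a term of conditional mean zero. So the expected payment for $n$ impressions is at most $n$ under any attack, and at least $n-4MK^2-\mu$ on honest traffic.

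For the error, put $Y=X-(1-\alpha)(\mu-1)/\alpha$. In the stationary distribution,

$$\mathrm E[Y^2]\le(1-\alpha)^2(\mathrm E[Y^2]+4M^2)+M^2,$$

so $\mathrm E[Y^2]\le5M^2K^2$. We have $Q-\mu=\alpha(Y+G-\mu)+J$, where $J\in[0,G]$ is the amount removed by the minimum. The event $X>3MK^2$ implies $Y>MK^2$, so it has probability at most $5/K^2$. Outside this event, $J\le(G-MK^2)_+\le G^2/(MK^2)$. Since $G$ is independent of $X$ and $\mathrm E[G^4]\le CM^4$, we get $\|Q-\mu\|\le CM/K$. Take $K=\lceil C/\sigma\rceil$. ∎

**Automata without a Counter.** The automata of [1, 5] read one impression at a time, and all their memory is counted. They achieve mean squared error $O(1/S)$ deterministically. Protection against overcharging has a polynomial cost in that model too.

**Proposition 3.** *Fix $M$. Consider deterministic $S$-state automata that read one impression at a time, output an estimate $\hat\lambda\in(0,1]$, and never charge more than $n$ for the first $n$ impressions. The optimal long-run mean squared error of $\hat\lambda$, in the worst case over $\lambda\in[1/(2M),1/M]$, is $\Theta(S^{-4/5})$, with constants depending on $M$.*

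*Proof.* For the upper bound, take the algorithm of Theorem 1 with $K\ge M$, so that there is no rounding. Lower its quote to $\tilde Q=\min\{Q,r_i\}$. The quote and the update then depend only on $i$ and $\min\{X+g,\ r_i+\max\mathcal I_i\}$. This pair can be updated at every impression, and by Lemma 1 it takes $O(K^{5/2})$ values. The error satisfies $|1/\tilde Q-\lambda|\le|Q-\mu|+|r_I-\mu|$, so its mean square is $O(K^{-2})$.

For the lower bound, view the automaton as an $S$-state algorithm with markup zero. Its payment guarantee gives $\mathrm E[Q]\le\mu$, and hence

$$\mathrm E|Q-\mu|\le2\,\mathrm E[(\mu-Q)_+]\le2\mu^2\,\mathrm E|\hat\lambda-\lambda| .$$

Thus (7) holds with $\sigma$ equal to $4M$ times the worst-case root-mean-square error. Either this exceeds $1/2$, or Theorem 3(b) gives $\sigma=\Omega(S^{-2/5})$. ∎

**Open Questions.** Our bounds for positive markup match within a constant factor when $\ell=O(\sigma)$, but in general only within logarithmic factors. The algorithm of Theorem 2 also changes level only on exponentially rare events, so its guarantee is purely a long-run one. We do not know whether the same trade-off can be reached by an algorithm that learns from polynomially many clicks. Finally, our constructions use the fact that every impression has the same value. If the runner-up's bid takes several values, the number of states may depend on their arithmetic relations.
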